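# How Many Rankings Does a Consider-then-Choose Model Need?

Claude

*Autonomous unpublished manuscript*

Consider-then-choose (CTC) models explain variation in purchases in two ways: customers rank products differently, and they consider different products. One way to fit them is a finite mixture of independent consideration set (ICS) models. With enough rankings, or enough components, every random utility model can be matched. We ask how many are needed to come within a fixed total variation error $\varepsilon$ on every offer set formed from $n$ products.

We show that $O(\log^2 n)$ ICS components suffice for every model with independent, continuously distributed utilities, including the multinomial logit (MNL). A plain mixture of rank lists can need $\Omega(n)$ lists. The $\log^2 n$ bound is tight for every $\varepsilon<1$. If consideration sets may have any distribution and $\varepsilon<1/2$, the worst-case number of distinct rankings needed for MNL models with weights within a factor $\rho\ge2$ is $\Theta(\log n\cdot\log\min\{\rho,n\})$. Nested logit models need only $O(\log^4 n)$ rankings, yet some need $\Omega(n)$ ICS components. For general random utility models and $\varepsilon<1/2$, $\Omega(n)$ rankings can be necessary even when consideration sets have size $O(\log n)$.

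*Key words*: consideration sets, consider-then-choose models, multinomial logit, nested logit, sparse approximation.

## 1. Introduction

A firm that fits a CTC model must decide how many customer segments to include. Jagabathula, Mitrofanov and Vulcano (2024), henceforth JMV, describe the two ends of this decision. At one end is their general consideration set (GCS) model, in which everyone shares one ranking and only consideration sets vary. It is strictly smaller than the class of random utility models (RUMs). At the other end is the full CTC class, which coincides with the RUM class. JMV estimate it as a mixture of ICS models and show that some finite number of components always suffices.

Their experiments suggest that the ground between these ends deserves study. They fit only a few components, and on grocery data neither the single-ranking model nor the model with several rankings dominates the other. Their equivalence theorem cannot say whether a few rankings go a long way, because it places no limit on model size. This raises the following question: to what extent can variation in what customers consider replace variation in what they prefer?

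There is a reason to expect little. If a product offered alone is almost always bought, then almost every customer must consider it. An accurate CTC model can therefore remove only a small fraction of the products from a typical consideration set. Without such removals, an MNL model with equal weights needs a number of rankings proportional to $n$, since many different products must come first for someone.

We show that this small amount of inattention reduces the required number of rankings from linear to logarithmic. We also determine how the answer changes with the demand model and with the restriction to independent consideration.

### 1.1. Summary of results

We measure a model by its number of rank lists, its number of ICS components, or its number of distinct rankings. Table 1 gives the worst case of each measure over four classes of demand models.

| Demand class | Rank lists | ICS components | Distinct rankings |
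|---|---|---|---|
| MNL, weights within a constant factor | $\Theta(n)$ | $\Theta(\log^2 n)$ | $\Theta(\log n)$ |
| All MNL, or all independent-utility models | $\Theta(n)$ | $\Theta(\log^2 n)$ | $\Theta(\log^2 n)$ |
| Nested logit | $\Theta(n)$ | $\Theta(n)$ | $\Omega(\log^2 n)$, $O(\log^4 n)$ |
| All RUMs | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ |

**Table 1.** Size needed for error at most $\varepsilon$ on every offer set, for fixed $0<\varepsilon<1/2$. The first column and the $O(n)$ upper bounds are known or elementary. The other bounds are proved here.

- **Small ICS mixtures.** Every independent-utility model is approximated by $O(\log^2n)$ components (Proposition 1). For MNL models with weights within a constant factor, $o(\log^2 n)$ components leave an error that tends to one (Proposition 2).
- **The number of rankings behind logit demand.** Correlated consideration saves a further logarithm when the weights are comparable. The saving disappears as the weights spread out, at a rate that we determine for $\varepsilon<1/2$ (Propositions 3 and 4).
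- **The cost of independent consideration.** For the nested logit, the number of ICS components can be linear while the number of rankings is polylogarithmic (Proposition 5).
- **A limit to the substitution.** For $\varepsilon<1/2$, some populations with small consideration sets cannot be imitated with $o(n)$ rankings, whatever consideration sets the imitation uses (Proposition 6).

Section 2 discusses earlier work. Section 3 states the results, and Section 4 concludes. Complete proofs are in Appendices A1 and A2.

## 2. Literature review

The ICS model is due to Manzini and Mariotti (2014). Aguiar (2017) studies a single ranking combined with a general random set of considered alternatives, and Aouad et al. (2021) study assortment optimization when the rankings and consideration sets have special structure. Akchen and Mitrofanov (2023) find that consideration sets followed by a uniformly random choice already predict well. Chib and Shimizu (2025) represent a general distribution of consideration sets as a mixture of independent ones. Their representation, like that of JMV, is exact and does not give a small number of components.

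The closest quantitative work is Chierichetti et al. (2021). They show that $O(n/\varepsilon^2)$ rank lists approximate any RUM on all offer sets. They also sharpen the theorem of McFadden and Train (2000) by showing that $\tilde\Theta(n)$ MNL components are needed in the worst case. Their list bound gives $O(n/\varepsilon^2)$ for all three of our measures, and we know of no earlier sublinear bound for logit demand. Their lower bounds count bits or logit components. They do not bound the number of rankings in a CTC model, whose consideration distribution can store unlimited information. Kalai et al. (2002) count the orderings needed to rationalize a deterministic choice function, but there the ordering may depend on the menu.

Approximating the equal-weight MNL by rank lists is closely related to constructing approximately min-wise independent permutations (Broder et al. 2000). Alon et al. (2007) prove lower bounds of order $\log n$ for such families on small sets. These are precursors of our Proposition 4(a), which allows arbitrary consideration sets and any error below one.

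Our constructions borrow two devices. Oversampling rare events and then correcting their probabilities is importance sampling with a defensive mixture (Hesterberg 1995). Starting from a random point in one of logarithmically many random orders is the idea behind consistent hashing (Karger et al. 1997). We implement both through consideration sets and prove guarantees that hold for all offer sets at once.

## 3. Model specification and technical results

### 3.1. Model description

Let $N=\{1,\dots,n\}$ be the products, with $n\ge2$, and let $0$ be the no-purchase option. Write $S^+=S\cup\{0\}$. A choice model $P$ gives a distribution on $S^+$ for every offer set $S\subseteq N$, and $P(Z\mid S)$ is the probability of choosing from $Z\subseteq S^+$. The error between two models is

$$d(P,Q)=\max_{S\subseteq N}\ \max_{Z\subseteq S^+}|P(Z\mid S)-Q(Z\mid S)|.$$

By taking complements, $d(P,Q)\le\varepsilon$ if and only if $Q(Z\mid S)\ge P(Z\mid S)-\varepsilon$ for all $S$ and $Z$.

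A *customer* is a pair $(\sigma,C)$ of a ranking of $N$ and a consideration set $C\subseteq N$. She chooses her best product in $S\cap C$, or $0$ if there is none. A *CTC model* is a distribution over customers. JMV also let $0$ appear inside the ranking, which makes no difference because products below $0$ can be removed from $C$. An *ICS model* has a single ranking and includes each product $j$ in $C$ independently, with propensity $\theta_j$.

Among CTC models $Q$ with $d(P,Q)\le\varepsilon$, define:

- $\mathrm{lists}_\varepsilon(P)$, the least number of customers in the support of $Q$;
- $\mathrm{comps}_\varepsilon(P)$, the least number of ICS models of which $Q$ is a mixture;
- $\mathrm{ranks}_\varepsilon(P)$, the least number of distinct rankings used by $Q$.

The last quantity is the least number of GCS models in a mixture. For every RUM,

$$\mathrm{ranks}_\varepsilon(P)\le \mathrm{comps}_\varepsilon(P)\le \mathrm{lists}_\varepsilon(P)=O(n/\varepsilon^2).$$

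The final bound, from Chierichetti et al. (2021), follows by sampling customers and taking a union bound over the $2\cdot3^n$ pairs $(S,Z)$.

We describe utilities by their negatives $T_j$, called *times*, so that the earliest option in $S^+$ is chosen. In an *independent-utility model*, $T_0,\dots,T_n$ are independent and have continuous distribution functions. Probit models with independent errors are examples. So is the MNL model $P(j\mid S)=v_j/\sum_{i\in S^+}v_i$, in which $T_j$ is exponential with rate $v_j$. Its *spread* is $\max_{j\in N^+}v_j/\min_{j\in N^+}v_j$. The MNL models in JMV's synthetic study have spread at most $e^2$.

If the spread is at most $\rho$, then $\mathrm{lists}_\varepsilon(P)\ge(1-\varepsilon)(n+1)/\rho$. Indeed, $K$ customers choose at most $K$ options when $N$ is offered. This gives the first column of Table 1.

Unless stated otherwise, asymptotic statements concern large $n$, and their constants depend only on the quantities declared fixed.

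### 3.2. The number of ICS components

**Proposition 1.** *There is an absolute constant $c$ such that, for every independent-utility model $P$ and every $\varepsilon\in(0,1)$,*

$$\mathrm{comps}_\varepsilon(P)\le c\,\varepsilon^{-3}\ln(3/\varepsilon)\,\ln^2 n.$$

The construction draws rankings at random. It places each product near the top much more often than the true model does, and then gives it a correspondingly small propensity there. One ranking can thus lead to many different purchases from a large offer set.

Mixing the approximations class by class shows that a latent-class MNL with $k$ classes needs $O(k\ln^2n)$ components for fixed $\varepsilon$. Both logarithms in Proposition 1 are necessary.

**Proposition 2.** *Fix $\varepsilon\in(0,1)$ and $\rho\ge1$. Every MNL model $P$ with spread at most $\rho$ has $\mathrm{comps}_\varepsilon(P)=\Omega(\ln^2n)$.*

Informally, a component serves a given product only for offer sets in a narrow range of sizes, and there are about $\ln n$ such ranges. Within each range, a product needs about $\ln n$ components. Otherwise one can assemble an offer set from products that are all served by the same few.

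### 3.3. The number of rankings

When consideration is correlated, a customer can skip everything above a random point in her ranking. If the weights are comparable, this lets one ranking serve offer sets of all sizes.

**Proposition 3.** *Fix $\varepsilon\in(0,1)$. For $2\le\rho\le n$, every MNL model $P$ with spread at most $\rho$ has $\mathrm{ranks}_\varepsilon(P)=O(\ln n\ln\rho)$.*

**Proposition 4.**

*(a) Fix $\varepsilon\in(0,1)$ and $\rho\ge1$. Every MNL model $P$ with spread at most $\rho$ has $\mathrm{ranks}_\varepsilon(P)=\Omega(\ln n)$.*

*(b) Fix $\varepsilon\in(0,1/2)$. For $2\le\rho\le n$, some MNL model $P$ with spread at most $\rho$ has $\mathrm{ranks}_\varepsilon(P)=\Omega(\ln n\ln\rho)$.*

Proposition 1 covers $\rho>n$, so we obtain the order of growth for every spread.

**Corollary 1.** *Fix $\varepsilon\in(0,1/2)$. Uniformly in $\rho\ge2$, the maximum of $\mathrm{ranks}_\varepsilon(P)$ over MNL models with spread at most $\rho$ is $\Theta(\ln n\cdot\ln\min\{\rho,n\})$.*

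The model in part (b) has equal weights except for $O(\ln\rho)$ popular products. A logarithmic number of such products is therefore enough to raise the requirement from $\ln n$ rankings to $\ln^2n$.

### 3.4. Correlated utilities

In a *nested-utility model*, $N^+$ is partitioned into nests, and $T_j=X_j+Y_b$ for option $j$ in nest $b$. All the $X_j$ and $Y_b$ are independent, and the $X_j$ have continuous distribution functions. Nested logit models with dissimilarity parameters in $(0,1]$ have this form (Cardell 1997). These are the nested logit models meant throughout.

**Proposition 5.** *Fix $\varepsilon\in(0,1)$.*

*(a) Every nested-utility model $P$ has $\mathrm{ranks}_\varepsilon(P)=O(\ln^4n)$.*

*(b) Some nested logit model $P$, with nests of bounded size, has $\mathrm{comps}_\varepsilon(P)=\Omega(n)$.*

The construction in part (a) lets customers ignore whole nests at once. Part (b) shows that an ICS mixture cannot imitate this cheaply. So although ICS mixtures can represent every CTC model, they can be far larger than the underlying number of rankings.

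Some structure on demand is needed for any saving.

**Proposition 6.** *Fix $\varepsilon\in(0,1/2)$. Some CTC model $P$, all of whose consideration sets have size $O(\ln n)$, has $\mathrm{ranks}_\varepsilon(P)=\Omega(n)$.*

## 4. Conclusion

For independent-utility and nested logit demand, consideration sets can replace almost all variation in rankings. An MNL market with bounded spread contains all $n!$ rankings, yet it is within $\varepsilon$ of a market with $O(\log n)$ rankings on every offer set.

Because the guarantees are uniform over offer sets, they survive the offer set noise studied by JMV. If the actual offer set is a random function of the recorded one, independent of the customer, then the true model and its approximation remain within $\varepsilon$ under any common noise distribution.

The results concern representation. They do not show that an estimation algorithm finds the small models, and the constants are too large to prescribe a number of segments for a small category. We leave open the optimal dependence on $\varepsilon$, the exact exponent for the nested logit, and the range $\varepsilon\ge1/2$ in Propositions 4(b) and 6.

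## A1. Preliminaries

**Tilted copies.** Fix $\eta\in(0,1/2]$. Let $T$ have law $F$, and let $\theta$ be a nondecreasing step function with values in $(0,1]$ and $\mathbb E[1/\theta(T)]\le1+\eta$. A *tilted copy* $t$ has law $(1-\eta)F(dt)/\theta(t)$, with the remaining mass at $+\infty$. Given an independent *coin* $\zeta$, uniform on $(0,1)$, the copy is *kept* if $t<\infty$ and $\zeta\le\theta(t)$. Then

$$\Pr(t\text{ is kept},\ t\in ds)=(1-\eta)F(ds).\tag{A1}$$

Thus a kept copy behaves like $T$, deleted independently with probability $\eta$. For a fixed coin, $\{t:\theta(t)\ge\zeta\}$ is a half-line, which we call its *threshold*. There are at most as many thresholds as values of $\theta$.

Let $L=\lceil\log_2(n+1)\rceil$ and $B=(L+1)/\eta$. For $u\in[0,1]$, let $\bar u$ be the smallest of $2^{-L},\dots,1/2,1$ that is at least $u$. Put $\varphi(u)=\min\{1,B\bar u\}$. Then

$$\varphi(u)\le B(2u+2^{-L}),\qquad \int_0^1\frac{du}{\varphi(u)}\le1+\frac{L+1}{B}=1+\eta.\tag{A2}$$

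Hence $\theta=\varphi\circ F$ is admissible whenever the distribution function $F$ is continuous.

**Horizons.** Given continuous distribution functions $F_0,\dots,F_n$, fix a list of $n+1$ times at which $\sum_jF_j$ equals $1,2,\dots,n+1$, the last time being $\infty$. Let $p$ be a nondecreasing function with $p(-\infty)=0$ whose increments are at most those of $\sum_jF_j$. For a parameter $R>0$, the *horizon* of $p$ is the first listed time at which $p\ge R$, or $\infty$ if there is none. The horizon $t^*$ satisfies $p(t^*)\le R+1$, and also $p(t^*)\ge R$ if it is finite.

**Lemma A1.** *Let $\omega$ be a random vector with independent coordinates. For each $k\ge1$, let $\mathcal F_k$ contain at most $n^{ck}$ functions of $\omega$, each with values in $[0,1]$ and depending on at most $k$ coordinates. Let $b_f$ bound the change in $f$ when one coordinate is altered. For every $K$ there are samples $\omega^1,\dots,\omega^K$ such that, for all $k$ and $f\in\mathcal F_k$,*

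$$\frac1K\sum_{h=1}^Kf(\omega^h)\ge\mathbb Ef-\min\{\sqrt k,\,kb_f\}\sqrt{\frac{(c+1)\ln n}{K}}.$$

*Proof.* Draw the samples independently. For each $f$, the inequality fails with probability at most $n^{-2(c+1)k}$. For the term $\sqrt k$ this is Hoeffding's (1963) inequality. For the term $kb_f$ it is McDiarmid's (1989) inequality, applied to at most $kK$ coordinates with differences $b_f/K$. The total failure probability is at most $\sum_{k\ge1}n^{-2k}<1$. $\square$

The next lemma finds many products that are all served by the same small share of a mixture.

**Lemma A2.** *Let $w$ be a probability vector on $[K]=\{1,\dots,K\}$, let $\Lambda$ be a set of products, and let $\mathcal G$ be a finite set of scales. For each scale $g$, let $\Lambda_g$ contain at least half of $\Lambda$, and let $H_j(g)\subseteq[K]$ for $j\in\Lambda$. Suppose that each pair $(j,h)$ has $h\in H_j(g)$ for at most a fraction $\lambda$ of the scales, where $8\lambda\le\alpha<1$. Then there are a scale $g$ and a set $H\subseteq[K]$ with $w(H)\le3\alpha$ such that at least $\alpha^{8\lambda K}|\Lambda|/8$ products $j\in\Lambda_g$ satisfy $H_j(g)\subseteq H$.*

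*Proof.* Choose $g$ so that $|H_j(g)|/K+w(H_j(g))$ has average at most $2\lambda$ over $\Lambda$. By Markov's inequality, this quantity is at most $8\lambda$ for at least $|\Lambda|/4$ products of $\Lambda_g$.

Include each $h$ in $H$ independently with probability $\alpha$. For each of those products, $H_j(g)\subseteq H$ with probability at least $\alpha^{8\lambda K}$. Given this event, $w(H\setminus H_j(g))\le2\alpha$ with probability at least $1/2$, and then $w(H)\le3\alpha$. Averaging over $H$ proves the claim. $\square$

## A2. Proofs of technical results

Ties between sampled times are broken by index.

### Proof of Proposition 1

Let $\eta=\varepsilon/3$ and $R=\ln(3/\varepsilon)$. Let $F_j$ be the distribution function of $T_j$, and put $\theta_j=\varphi\circ F_j$. A sample $\omega=(t_j)_{j\in N^+}$ consists of independent tilted copies of the $T_j$.

Given $K$ samples, define $Q$ as follows. A customer picks a sample uniformly and draws independent coins $\zeta_j$. She chooses the earliest kept option in $S^+$, or $0$ if none is kept. Her ranking sorts the products by $t_j$. She considers the kept products, except those later than option $0$ when $0$ is kept. Conditional on the sample and on whether $0$ is kept, this is an ICS model. So $Q$ has at most $2K$ components.

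Fix $S$, $Z$ and the coins, and let $t^*$ be the horizon of $\sum_{j\in S^+}F_j$. Let $f(\omega)$ indicate that the earliest kept option of $S^+$ exists, lies in $Z$, and has time at most $t^*$. Call $j\in S^+$ *relevant* if $\zeta_j\le\theta_j(t^*)$, and let $k$ be the number of relevant options.

Only relevant options can be kept by time $t^*$. Thus $f$ is determined by $t^*$, the relevant options, their thresholds, and which of them lie in $Z$. As $S$, $Z$ and the coins vary, at most

$$(n+1)\,[2(n+1)(L+1)]^k\le n^{ck}$$

functions arise for each $k\ge1$, with $c$ an absolute constant. For $k=0$ we have $f=0$.

Choose the samples by Lemma A1 and average over the coins. Jensen's inequality gives, for all $S$ and $Z$,

$$Q(Z\mid S)\ge\mathbb Ef-\sqrt{(c+1)\,\mathbb E[k]\ln n/K},$$

where expectations are now over the coins and a fresh sample. By (A2), $\mathbb Ek\le B(2R+3)$.

To bound $\mathbb Ef$, use (A1). We have $f=1$ whenever the true winner lies in $Z$, is not deleted, and arrives by $t^*$. If $t^*$ is finite, no option arrives by $t^*$ with probability $\prod_{j\in S^+}(1-F_j(t^*))\le e^{-R}$. Hence $\mathbb Ef\ge P(Z\mid S)-2\varepsilon/3$.

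Taking $K=O(\varepsilon^{-2}BR\ln n)$ makes the square root at most $\varepsilon/3$. Since $B=O(\varepsilon^{-1}\ln n)$, the result follows. $\square$

### Proof of Proposition 2

Let $\alpha=(1-\varepsilon)/6$ and $\beta=\alpha^2/(12\rho)$. Let $Q$ mix $K\le c\ln^2n$ ICS models, with weights $w_h$, rankings $\succ_h$ and propensities $\theta^h_j$. We show that $d(P,Q)>\varepsilon$ if $c$ is small and $n$ is large.

The scales are the powers of two $p\in[n^{-3/4},n^{-1/2}]$. Define

$$\Theta_h(j)=\sum_{i\succ_hj}\theta_i^h,\qquad H_j(p)=\{h:\beta\le p\,\Theta_h(j)\le1/\beta\}.$$

Each pair $(j,h)$ has $h\in H_j(p)$ for $O(1)$ scales, which is a fraction $\lambda=O(1/\ln n)$. Put

$$b_h(j)=p\,\theta_j^h\prod_{i\succ_hj}(1-p\,\theta_i^h).$$

The products with $p\Theta_h(j)<\beta$ form an initial segment of $\succ_h$, on which $b_h$ sums to at most $\beta+p\le2\beta$. The products with $p\Theta_h(j)>1/\beta$ form a final segment, on which the sum telescopes to at most $e^{-1/\beta}\le\beta$. Therefore

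$$e_p(j)=\sum_{h\notin H_j(p)}w_hb_h(j)$$

sums to at most $3\beta$ over $N$. The set $\Lambda_p=\{j:e_p(j)\le6\beta/n\}$ thus contains at least half of $N$.

For small $c$, Lemma A2 gives a scale $p$, a set $H$ with $w(H)\le3\alpha$, and at least $n^{3/4}$ products $j\in\Lambda_p$ with $H_j(p)\subseteq H$. Choose a set $A$ of these products with

$$|A|=\lceil\rho(pn+1)/\alpha\rceil\le2\rho pn/\alpha.$$

Let $D$ contain each product independently with probability $p$, and offer $S=A\cup D$. The MNL model chooses outside $A$ with probability at most $\rho(|D|+1)/|A|$, so $\mathbb EP(A\mid S)\ge1-\alpha$.

Component $h$ chooses $j\in A$ with probability at most $\theta_j^h\prod_{i\in D,\,i\succ_hj}(1-\theta_i^h)$, whose mean is $b_h(j)/p$. Hence

$$\mathbb EQ(A\mid S)\le w(H)+\sum_{j\in A}\frac{e_p(j)}p\le3\alpha+\frac{12\rho\beta}{\alpha}=4\alpha.$$

Some offer set therefore has error at least $1-5\alpha>\varepsilon$. $\square$

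### Proof of Proposition 3

Normalize the weights so that $v_j\in[1,\rho]$. Let $\eta=\varepsilon/4$, $R=\ln(4/\varepsilon)$, $L'=\lceil\log_2\rho\rceil$ and $B'=L'/\eta$. Define

$$\gamma(t)=\begin{cases}4/(\eta\rho),&t\le2/\rho,\\ B'2^i/\rho,&2^{i-1}/\rho<t\le2^i/\rho,\quad 2\le i\le L',\\ \infty,&t>2^{L'}/\rho,\end{cases}$$

and put $\theta_j(t)=\min\{1,v_j\gamma(t)\}$. Since $T_j$ has density at most $v_j$,

$$\mathbb E[1/\theta_j(T_j)]\le1+\int_0^\infty\frac{dt}{\gamma(t)}\le1+\eta.$$

Also, $\theta_j(t)\le2B'v_jt$ for $t\ge2/\rho$.

Define samples and $Q$ as in Proposition 1, with one change. Each customer also draws a cutoff $\tau$, uniform on $[0,a]$ with $a=\eta/\rho$, and discards all options with $t_j\le\tau$. The model uses at most $K$ rankings.

Fix $S$, $Z$ and the coins. Let $V=\sum_{j\in S^+}v_j$, and let $x$ be the power of two in $[R/V,2R/V)$. Let $f(\omega)$ be the probability, over $\tau$, that the earliest kept option of $S^+$ after $\tau$ exists, lies in $Z$, and arrives by $\tau+x$.

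Call $j\in S^+$ relevant if $\zeta_j\le\theta_j(a+x)$, and let $k$ count these options. There are $O(\ln n)$ possible values of $x$. As before, at most $n^{ck}$ functions arise for each $k\ge1$, and $f=0$ for $k=0$. Altering $t_j$ affects only cutoffs within distance $x$ before its old or new value, so we may take $b_f=2x/a$.

There are two cases.

- If $x\ge1/\rho$, then $a+x\le2x$. Hence $\mathbb Ek\le4B'Vx\le8B'R$.
- If $x<1/\rho$, then $a+x\le2/\rho$. Hence $\mathbb Ek\le4V/(\eta\rho)$, and $(2x/a)\,\mathbb Ek\le16R/\eta^2$.

Use the term $\sqrt k$ of Lemma A1 in the first case and the term $kb_f$ in the second. With $K=O(\ln n\ln\rho)$, we obtain $Q(Z\mid S)\ge\mathbb Ef-\eta$ for all $S$ and $Z$.

It remains to bound $\mathbb Ef$. Fix $\tau$. By (A1), the density of the event that $j$ is the earliest kept option after $\tau$ and arrives at $\tau+s$ is

$$(1-\eta)v_je^{-v_j(\tau+s)}\prod_{i\in S^+\setminus\{j\}}\bigl[1-(1-\eta)\Pr(\tau<T_i\le\tau+s)\bigr]\ \ge\ (1-\eta)e^{-\eta}v_je^{-Vs}.$$

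Integrating over $s\in[0,x]$ and summing over $j\in Z$ gives

$$\mathbb Ef\ge(1-\eta)e^{-\eta}(1-e^{-R})P(Z\mid S)\ge P(Z\mid S)-3\eta.$$

The total error is at most $4\eta=\varepsilon$. $\square$

### Proof of Proposition 4(a)

Choose an integer $M$ with $(28+2\rho)/M<1-\varepsilon$. Let $Q$ use $K\le\ln n/(4\ln M)$ rankings. Cut each ranking into $M$ consecutive blocks of at most $2n/M$ products. Put two products in the same *cell* if they share a block in every ranking. There are at most $M^K\le n^{1/4}$ cells.

Let $\Gamma$ be the cell of a uniformly random product, so that $\Pr(|\Gamma|<\sqrt n)\le n^{-1/4}$. Independently, choose $s$ uniformly from the $J$ powers of two in $[n^{1/10},n^{1/5}]$. For large $n$ we have $J\ge(\log_2n)/11$.

Form $A$ from $Ms$ independent uniform draws from $\Gamma$, and $D$ from $s$ independent uniform draws from $N$. Offer $S=A\cup D$. The draws forming $A$ are distinct with probability $1-o(1)$, so

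$$\mathbb EP(A\mid S)\ge1-2\rho/M-o(1).$$

Fix a customer $(\sigma,C)$ of $Q$. Let $\mu_b$ be the fraction of all products that lie both in $C$ and in the first $b$ blocks of $\sigma$, with $\mu_0=0$. If $\Gamma$ lies in block $b$, she buys from $A$ only if $A$ meets $C$ and $D$ misses $C$ in all earlier blocks. Each draw forming $A$ is marginally uniform on $N$. So, given $s$, she buys from $A$ with probability at most

$$\sum_{b=1}^M\min\{2/M,\ Ms\mu_b\}\,e^{-s\mu_{b-1}}.$$

Term $b$ is always at most $2/M$. It is at most $2/M^2$ unless $s\mu_b>M^{-3}$ and $s\mu_{b-1}<M$. The number of such exceptional values of $s$ is zero if $\mu_b=0$, and at most $J$ for the first $b$ with $\mu_b>0$. For each later $b$, it is at most $1+\log_2(M^4\mu_b/\mu_{b-1})$.

Positive values of $\mu_b$ lie in $[1/n,1]$, so these counts sum to at most $J+\log_2n+O(1)\le13J$. Averaging over $s$ and over customers gives $\mathbb EQ(A\mid S)\le2/M+26/M$. Thus $d(P,Q)>\varepsilon$ for large $n$. $\square$

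### Proof of Proposition 4(b)

For $\rho$ below any fixed constant, part (a) applied to equal weights suffices. So assume that $\rho$ is large. Let $\alpha=(1-2\varepsilon)/8$, $M=\lceil\alpha^{-2}\rceil$ and $W=\lceil5/\alpha\rceil$. Let $J$ be the largest multiple of $M$ with $W^{2J+2}\le\min\{\rho,\sqrt n\}$. Then $J=\Theta(\ln\rho)$.

The model $P$ has *markers* $z_1,\dots,z_J$, where $z_i$ has weight $W^{2i+1}$. All other options have weight one, and $\Lambda$ is the set of products that are not markers. Suppose that $d(P,Q)\le\varepsilon$, where $Q$ uses $K\le c\ln n\ln\rho$ rankings with masses $w_h$.

*Step 1: ordering the markers.* A *chain* of a ranking is a set of marker indices on which larger indices are preferred. From each ranking, repeatedly remove a chain of size at least $\alpha J$, for as long as one exists. At most $1/\alpha$ chains are removed. Call the remaining indices *leftover*.

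Index $i$ is a *record* of a customer if she chooses $z_i$ from $\{z_1,\dots,z_i\}$. Her records form a chain of her ranking, so fewer than $\alpha J$ of them are leftover.

Split the indices into $J/M$ groups of $M$ consecutive indices. In at least half of the groups, the expected number of leftover records of a random customer is at most $2\alpha M$. These groups are our scales.

*Step 2: choosing the other products.* For a scale $G$ and $j\in\Lambda$, put $h\in H_j(G)$ if ranking $h$ places $j$ between two markers whose indices lie in $G$ and in the same removed chain. For each chain, this happens for at most one group. Hence Lemma A2 applies with $\lambda=2M/(\alpha J)$ and $\Lambda_G=\Lambda$.

For small $c$, it gives a scale $G$, a set $H$ with $w(H)\le3\alpha$, and at least $\sqrt n$ products with $H_j(G)\subseteq H$. Among these products choose sets $A_1\subset\dots\subset A_{J+1}$ with $|A_i|=W^{2i}$.

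*Step 3: two tests.* Let

$$S_i=A_i\cup\{z_1,\dots,z_i\},\qquad S_i'=A_{i+1}\cup\{z_i\}.$$

Then $P(z_i\mid S_i)\ge1-3/W$ and $P(A_{i+1}\mid S_i')\ge1-2/W$. A customer *passes* $i$ if she chooses $z_i$ from $S_i$ and a member of $A_{i+1}$ from $S_i'$. Under $Q$ this has probability at least $1-2\varepsilon-5/W\ge7\alpha$. So the expected number of passed indices in $G$ is at least $7\alpha M$.

Every passed index is a record. Suppose that a customer with ranking $h$ passes two indices $i<i'$ of $G$ in the same removed chain. Let $j\in A_{i+1}$ be her choice from $S_i'$. She considers $z_i$, so $j\succ_hz_i$. She considers $j$, and $j\in S_{i'}$, so $z_{i'}\succ_hj$. Thus $h\in H_j(G)\subseteq H$.

A customer with $h\notin H$ therefore passes at most $1/\alpha$ indices of $G$ that are not leftover. The expected number of passed indices in $G$ is then at most

$$3\alpha M+1/\alpha+2\alpha M\le6\alpha M,$$

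a contradiction. $\square$

### Proof of Proposition 5(a)

Let $\eta=\varepsilon/8$, and choose $R\ge2$ with $e^{-R}+2(R+1)e^{-R/2}\le\varepsilon/4$. Let $F_j$ be the distribution function of $X_j$. Write $Y_b=y_b(U_b)$, where $U_b$ is uniform on $(0,1)$ and $y_b$ is nondecreasing.

A sample consists of independent tilted copies of the $X_j$, using $\varphi\circ F_j$, and of the $U_b$, using $\varphi$. We use the same symbols for the copies. Each option and each nest has its own coin. An option is kept if both its own copy and that of its nest are kept. A customer picks one of $K$ samples uniformly and chooses the kept option of $S^+$ with smallest $T_j=X_j+Y_b$, or $0$ if none is kept. This uses at most $K$ rankings.

Fix $S$ and $Z$. Intersect each nest with $S^+$ and discard the empty ones. Let $x_b$ be the horizon of $\sum_{j\in b}F_j$. Let $p_b(t)$ be the true probability that $\min_{j\in b}T_j\le t$. Let $t^*$ be the horizon of $\sum_bp_b$, using the list built from the true distribution functions of the $T_j$. Write $p_b=p_b(t^*)$, so that $\sum_bp_b\le R+1$.

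*Step 1: a sufficient event.* Call a kept option $j\in b$ *early* if $X_j\le x_b$. Let $f$ indicate that both of the following hold.

1. The early option with smallest $T_j$ exists, lies in $Z$, and has $T_j\le t^*$.
2. Every kept nest with $x_b+Y_b<t^*$ contains an early option.

Under condition 2, a kept option that has $T_j\le t^*$ and is not early is beaten by an early option in its own nest. So $f=1$ implies a choice from $Z$.

Let $q_b$ be the true probability that $x_b+Y_b<t^*$. If $q_b>0$, then $x_b$ is finite, and $p_b\ge(1-e^{-R})q_b\ge q_b/2$. By (A1), condition 2 fails with probability at most

$$\sum_bq_be^{-(1-\eta)R}\le2(R+1)e^{-R/2}.$$

If condition 2 holds and the true winner is kept, lies in $Z$, and arrives by $t^*$, then condition 1 holds. Hence

$$\mathbb Ef\ge P(Z\mid S)-2\eta-e^{-R}-2(R+1)e^{-R/2}\ge P(Z\mid S)-\varepsilon/2.$$

*Step 2: counting.* Given the coins, call a nest relevant if, for some sample, it is kept with $x_b+Y_b<t^*$ or contains a kept option with $T_j\le t^*$. Call an option $j\in b$ relevant if its nest is relevant and $\zeta_j\le\varphi(F_j(x_b))$. Let $k$ count the relevant nests and options.

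The function $f$ is determined by these, their thresholds, the horizons, and membership in $Z$. So at most $n^{ck}$ functions arise for each $k\ge1$, and $f=0$ for $k=0$. By Lemma A1, it now suffices to show that $\mathbb Ek=O(\ln^3n)$.

*Step 3: the number of relevant nests.* A finite copy of $U_b$ is kept exactly when $U_b>u_b$, where the coin determines $u_b\in\{0,2^{-L},\dots,1/2\}$. We have

$$\Pr(u_b=0)\le B2^{-L},\qquad\Pr(u_b=2^{-i})\le2B\,2^{-i}.$$

Let $\psi(u)$ be the true probability that $\min_{j\in b}X_j+y_b(u)\le t^*$. This function is nonincreasing and integrates to $p_b$. We claim that, given $u_b=u>0$, the nest is relevant with probability at most $4B\psi(u)+B|b|2^{-L}$.

If $x_b+y_b(u)<t^*$, then $\psi(u)\ge1/2$ and the claim is trivial. Otherwise, relevance requires $\zeta_j\le\varphi(F_j(t^*-y_b(u)))$ for some $j\in b$. Put $\mu=\sum_{j\in b}F_j(t^*-y_b(u))$. By (A2), the probability is at most $\min\{1,2B\mu+B|b|2^{-L}\}$. The claim follows because $\psi(u)\ge1-e^{-\mu}\ge\min\{1,\mu\}/2$.

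Since $\sum_i2^{-i}\psi(2^{-i})\le2p_b$, nest $b$ is relevant with probability at most $16B^2p_b+2B|b|2^{-L}$. The expected number of relevant nests is therefore $O(\ln^2n)$.

Within each nest, the number of options with $\zeta_j\le\varphi(F_j(x_b))$ is a sum of independent indicators with mean at most $B(2R+3)$. By a Chernoff bound, all these numbers are $O(\ln n)$, except with probability at most $1/(n+1)$. Since $k\le2(n+1)$ always, $\mathbb Ek=O(\ln^3n)$. $\square$

### Proof of Proposition 5(b)

Choose integers $q$ and $D$ with $3q^{-1/4}+e^{-D/(2q^2)}\le(1-\varepsilon)/2$. Form $m=\lfloor n/q\rfloor$ nests of $q$ products. Any remaining products form another nest and will not be offered. Option $0$ has its own nest. Use equal utilities and dissimilarity parameter $1/2$. A nest with $s_b$ offered products is then chosen with probability $\sqrt{s_b}/(1+\sum_{b'}\sqrt{s_{b'}})$.

Draw $S$ as follows. Independently, each of the $m$ nests is offered in full with probability $\pi=q^{-3/4}$. Otherwise it is *single*, and one uniformly random member is offered.

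Let $Q$ mix $K$ ICS models, and fix one component. Call a product *shadowed* if the members of its nest ranked above it have total propensity greater than $1/2$.

For an unshadowed product $j$, let $\xi_j$ be the probability that no offered and considered product from another nest is ranked above $j$. The probability that $j$ is chosen and its nest is single is at most $\theta_j\xi_j/q$. The probability that $j$ is chosen and its nest is full is at least $\pi\theta_j\xi_j/2$. The latter probabilities sum to at most one. So unshadowed products from single nests have total probability at most $2/(\pi q)=2q^{-1/4}$.

Order the nests that contain shadowed products by the rank of their best shadowed product. Call the first $D$ *exceptional*, or all of them if there are fewer. Each exceptional nest contains a product of propensity at least $1/(2q)$ that is ranked above every shadowed product of every nonexceptional nest. These products are offered and considered independently, each with probability at least $1/(2q^2)$. So shadowed products of nonexceptional nests have total probability at most $e^{-D/(2q^2)}$.

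Let $Z$ consist of the offered products from single nests that are exceptional for no component. Then

$$\mathbb EQ(Z\mid S)\le2q^{-1/4}+e^{-D/(2q^2)},\qquad \mathbb EP(Z\mid S)\ge1-\frac{1+KD+\pi m\sqrt q}{m}.$$

Since $\pi\sqrt q=q^{-1/4}$, an error of at most $\varepsilon$ requires $(1+KD)/m\ge(1-\varepsilon)/2$. Hence $K=\Omega(n)$. $\square$

### Proof of Proposition 6

Choose $\alpha\le(1-2\varepsilon)/8$ with $1/\alpha$ an integer. Let $g=\lceil\alpha^{-1}\ln(3/\alpha)\rceil$, $\beta=\alpha/g$ and $G=\lceil2/\beta\rceil$. Let $M\ge2G^2$ be a multiple of $1/\alpha$.

*Step 1: the population.* There are $t=O(\ln n)$ *common* products, with $\alpha t$ an integer, and $m=\lfloor(n-t)/M\rfloor$ equally likely customer types. Type $i$ has its own products $z_{i,1},\dots,z_{i,M}$ and assigns a level $\ell_i(a)\in[M]$ to each common product $a$. It considers its own products and the common ones. It ranks $z_{i,1}$ first, then the common products of level 1, then $z_{i,2}$, then those of level 2, and so on.

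We choose the levels to have the following property.

> (∗) For any $k\le g$ distinct types and any prescribed levels for them, at most $2tM^{-k}$ common products have those levels.

Independent uniform levels satisfy (∗) with positive probability when $t$ is a large enough multiple of $\ln n$. Indeed, there are at most $g(mM)^g$ constraints, and each fails with probability at most $\exp(-tM^{-g}/3)$.

*Step 2: each ranking serves few types.* A set of common products is *monotone* for type $i$ in a ranking if $\ell_i$ is nondecreasing on that set as one moves down the ranking. The ranking *serves* $i$ if there is such a set of size at least $\beta t$.

Suppose that one ranking serves $G$ types. Their monotone sets have total size at least $2t$, so by inclusion–exclusion two of them share at least $2t/G^2$ products. On this intersection both levels are monotone, so the pair of levels takes at most $2M-1$ values. By (∗), the intersection has fewer than $4t/M\le2t/G^2$ products, a contradiction. Thus $K$ rankings serve at most $KG$ types.

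*Step 3: two tests.* Suppose that $Q$ uses $K$ rankings and $d(P,Q)\le\varepsilon$. For each common product $a$, define

$$S_a=\{a\}\cup\{z_{i,\ell}:\ell>\ell_i(a)\},\qquad S_a'=\{a\}\cup\{z_{i,\ell}:\ell\ge\ell_i(a)\},$$

where $i$ ranges over all types. Under $P$, everyone chooses $a$ from $S_a$, and type $i$ chooses $z_{i,\ell_i(a)}$ from $S_a'$.

Let $Z_a$ consist of the products $z_{i,\ell_i(a)}$ for which $\ell_i(a)>\alpha M$ and no ranking of $Q$ serves $i$. By (∗), the average of $P(Z_a\mid S_a')$ over $a$ is at least $1-2\alpha-KG/m$.

For a customer of $Q$, let $D$ be the set of common products $a$ such that she chooses $a$ from $S_a$ and a member of $Z_a$ from $S_a'$. Then

$$\mathbb E|D|/t\ge1-2\varepsilon-2\alpha-KG/m\ge6\alpha-KG/m.\tag{A3}$$

*Step 4: no customer passes many tests.* For $a\in D$, let $i(a)$ be the type whose product she chooses from $S_a'$. Take $a',a\in D$ with $a'\succ a$. Her choice from $S_{a'}'$ is considered and is preferred to $a'$, hence to $a$. It therefore cannot belong to $S_a$, which means that

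$$\ell_{i(a')}(a)\ge\ell_{i(a')}(a')>\alpha M.\tag{A4}$$

Suppose that $|D|>\alpha t$, and let $D_0$ consist of her $\alpha t$ least preferred members of $D$. By (A4), each type $i(a')$ with $a'\in D\setminus D_0$ has level above $\alpha M$ throughout $D_0$. There are fewer than $g$ such types, since otherwise (∗) would give $|D_0|\le2(1-\alpha)^gt<\alpha t$.

For each such type $i$, the set $\{a\in D:i(a)=i\}$ is monotone by (A4). It has fewer than $\beta t$ members, because $i$ is not served. So $|D|\le\alpha t+g\beta t=2\alpha t$ for every customer.

Comparing this with (A3) gives $K\ge4\alpha m/G=\Omega(n)$. $\square$
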